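\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,enumitem}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\tod}{\overset{d}{\rightarrow}}

\title{Geometric ergodicity and likelihood asymptotics for Gaussian and
Student's \textit{t} mixture autoregressions}
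\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We prove that the Gaussian and Student's $t$ mixture autoregressive
process is geometrically ergodic at every admissible parameter value, for every
order and in every dimension. We give an explicit bound for the rate and find the
exact range of polynomial weights for which the convergence is uniform. We also
remove the high-level conditions from the asymptotic theory of the maximum
likelihood estimator. They hold if and only if the parameter avoids an explicit
null set. On that set the limiting distribution is built from odd roots of normal
variables, yet the likelihood ratio statistic keeps its chi-squared limit.
\end{abstract}

\section{Introduction}
Virolainen (2020) introduced the G-StMAR model, a mixture autoregression whose
regimes are either the Gaussian autoregressions of the GMAR model (Kalliovirta,
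Meitz, and Saikkonen, 2015) or the conditionally heteroskedastic Student's $t$
autoregressions of the StMAR model (Meitz, Preve, and Saikkonen, 2018). Theorem 1 of
that paper gives the stationary distribution and proves ergodicity, with no rate.
Theorem 2 proves consistency of the maximum likelihood (ML) estimator, and
asymptotic normality under three unverified conditions on the score and the Hessian.
The paper points out both limitations, and they remain in the vector version of the
model (Virolainen, 2021).

Geometric ergodicity is known in some special cases. Kalliovirta et al.\ (2015,
Theorem A.1) obtained it for univariate models with only Gaussian regimes. The
result of Chen, Wu, and Yi (2009) on the $t$ copula covers a single univariate
Student's $t$ regime of order one. Longla and Peligrad (2012) treated mixtures of
symmetric copulas, where the chain is reversible and all components have the same
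marginal distribution. Neither property holds in general here. For related
switching models, stability is usually derived from a joint spectral radius condition
(e.g., Kheifets and Saikkonen, 2020), which the G-StMAR model does not impose.

In this paper, we strengthen both theorems without adding assumptions, and we do so
for the vector model. Our first theorem establishes geometric ergodicity on the whole
parameter space, with an explicit rate. The proof conditions on the regime and on a
latent scale. Decompositions of this kind are familiar from Markov chain Monte Carlo;
see Madras and Randall (2002) and, for location and scale mixtures, Qin (2026). We
apply the decomposition to the numerical radius of the transition operator, which
makes reversibility unnecessary. A pointwise bound for the $p$-step transition density
then gives convergence from every initial value.

Our second theorem gives the limiting distribution of the ML estimator at every
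parameter value for which Virolainen (2020) proves consistency. The three conditions
turn out to hold always, except for positive definiteness of the information matrix.
This can fail when the degrees of freedom of two regimes differ by exactly two. The
degeneracy is the counterpart of one found by Ho and Nguyen (2016) in gamma mixtures
with independent observations. Odd roots of normal variables appear as limits in
Rotnitzky, Cox, Bottai, and Robins (2000), who reparametrize models with independent
data and an information matrix of corank one. We also reparametrize, but the corank
may be arbitrarily large.

Section \ref{sec:models} recalls the model and states the ergodicity theorem. Section
\ref{sec:estim} deals with estimation, and Section \ref{sec:concl} contains
concluding remarks. Auxiliary results and all proofs are in the Appendices.

As for notation, $n_j(\cdot;\mu,\Sigma)$ and $t_j(\cdot;\mu,\Sigma,\nu)$ are the
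$j$-dimensional Gaussian and Student's $t$ densities with mean $\mu$ and
\emph{covariance} matrix $\Sigma$, where $\nu>2$. The Euclidean norm is $|\cdot|$,
and $\mathbf 1_j$ is a vector of ones. The numerical radius of an operator $B$ on a
complex Hilbert space is $w(B)=\sup_{\|z\|=1}|\langle Bz,z\rangle|$, and matrices are
taken to act on complex vectors. The letter $C$ stands for finite constants that may
change from line to line, and $a\asymp b$ means $C^{-1}b\le a\le Cb$.

\section{Models}\label{sec:models}
Let $y_t\in\R^d$ be the observed series and $p\ge1$ the autoregressive order. Put
$k=dp$ and $n=k+d$, and write
\[
\by_t=(y_t,\dots,y_{t-p+1})\in\R^k,\qquad \bx_t=(y_t,\dots,y_{t-p})\in\R^n .
\]
The G-StMAR model of Virolainen (2020) is the case $d=1$. We use the same name for
every $d$.

\subsection{Linear Gaussian and Student's \textit{t} autoregressions}
There are $M=M_1+M_2$ regimes, of which the first $M_1\ge0$ are Gaussian and the last
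$M_2\ge0$ are Student regimes. Regime $m$ has an intercept $\phi_m\in\R^d$,
autoregressive matrices $A_m=(A_{m,1},\dots,A_{m,p})$, and a positive definite error
covariance matrix $\Omega_m$. Its $k\times k$ companion matrix $\Phi_m$ is assumed to
have spectral radius below one. A Student regime also has a degrees of freedom
parameter $\nu_m>2$.

Consider the stationary Gaussian autoregression with parameters
$(\phi_m,A_m,\Omega_m)$. Let $\mu_m$ be its mean and $\Sigma_{m,j}$ the covariance
matrix of $j$ consecutive observations. Define
\[
f_m^+(\bx)=
\begin{cases}
n_n(\bx;\mathbf 1_{p+1}\otimes\mu_m,\Sigma_{m,p+1}), & m\le M_1,\\
t_n(\bx;\mathbf 1_{p+1}\otimes\mu_m,\Sigma_{m,p+1},\nu_m), & m>M_1.
\end{cases}
\]
Since $\Sigma_{m,p+1}$ is block Toeplitz, the first $k$ and the last $k$ coordinates
have the same marginal density, denoted by $f_m$. The $m$th component process has the
conditional density $f_m^+(\bx_t)/f_m(\by_{t-1})$, whose mean is
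$\phi_m+\sum_iA_{m,i}y_{t-i}$. For $m\le M_1$ this density is Gaussian with covariance
matrix $\Omega_m$. For $m>M_1$ it is Student's $t$ with $\nu_m+k$ degrees of freedom
and covariance matrix
\begin{equation}\label{eq:condcov}
\frac{\nu_m-2+(\by_{t-1}-\mathbf 1_p\otimes\mu_m)'\Sigma_{m,p}^{-1}
(\by_{t-1}-\mathbf 1_p\otimes\mu_m)}{\nu_m-2+k}\,\Omega_m .
\end{equation}

\subsection{Gaussian and Student's \textit{t} mixture autoregressive model}
Let $\alpha_1,\dots,\alpha_M>0$ sum to one, and put $f=\sum_m\alpha_mf_m$ and
$f^+=\sum_m\alpha_mf_m^+$. At time $t$, the process selects regime $m$ with
probability $\alpha_mf_m(\by_{t-1})/f(\by_{t-1})$. The conditional density of $y_t$
given its past is therefore
\begin{equation}\label{eq:model}
f(y_t\mid\by_{t-1})=f^+(\bx_t)/f(\by_{t-1}).
\end{equation}
The free parameters form a vector $\bth\in\R^D$, and $\Theta$ is the set of values
allowed by the above restrictions. The process $\by_t$ is a Markov chain, with
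transition operator $P$. Both $k$-dimensional marginals of $f^+$ equal $f$, so the
distribution $\pi$ with density $f$ is stationary, and under it $\bx_t$ has density
$f^+$. We write $\pi h=\int h\,d\pi$, and $\|\cdot\|_r$ for the norm of $L^r(\pi)$.

Three quantities enter our rate. The first measures persistence within a regime:
\[
w_m=w(B_m),\qquad B_m=\Sigma_{m,p}^{-1/2}\Phi_m\Sigma_{m,p}^{1/2}.
\]
The matrix $B_m$ is a contraction because $\Phi_m\Sigma_{m,p}\Phi_m'\le\Sigma_{m,p}$.
If $w_m$ were equal to one, the equality case of the Cauchy--Schwarz inequality would
give $\Phi_m$ an eigenvalue of modulus one. Hence $w_m<1$. The second quantity reflects
conditional heteroskedasticity:
\[
\kappa_m=1\quad(m\le M_1),\qquad \kappa_m=\frac{\nu_m-2}{\nu_m-2+k}\quad(m>M_1).
\]
The third measures persistence of the regimes. In the stationary process, regime $m$ is
followed by regime $j$ with probability $O_{mj}=\int\alpha_jf_jf_m/f$. The stochastic
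matrix $O$ has positive entries and is similar to a positive semidefinite matrix. Its
second largest eigenvalue $\lambda$ thus lies in $[0,1)$; we set $\lambda=0$ if $M=1$.
Define
\begin{equation}\label{eq:rate}
\varrho=1-(1-\lambda)\min_{1\le m\le M}\kappa_m(1-w_m)\in[0,1).
\end{equation}

For a function $V\ge1$, the chain is called $V$-uniformly ergodic with rate
$\bar\varrho<1$ if $\pi V<\infty$ and
$\sup_{|h|\le V}|P^th(\by)-\pi h|\le CV(\by)\bar\varrho^{\,t}$ for all $\by$ and all
$t\ge1$.

\begin{theorem}\label{thm:erg}
Let $y_t$ follow (\ref{eq:model}) with any $\bth\in\Theta$.
\begin{enumerate}[label=(\roman*)]
\item For all $h\in L^2(\pi)$ and $t\ge1$,
$\;\|P^th-\pi h\|_2\le2\varrho^t\|h-\pi h\|_2$.
\item There is a constant $C$ such that, for all $h\in L^2(\pi)$, $\by\in\R^k$, and
$t>p$,
\[
|P^th(\by)-\pi h|\le Cf(\by)^{-1/2}\varrho^{t-p}\|h\|_2 .
\]
In particular, $\by_t$ is geometrically ergodic. The stationary process is
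$\rho$-mixing and $\beta$-mixing at geometric rates.
\item Let $M_2\ge1$, $\nu_*=\min_m\nu_m$, and $V_s(\by)=1+|\by|^s$ with $s\ge0$. The
chain is $V_s$-uniformly ergodic if and only if $0<s<\nu_*$. In that case every
$\bar\varrho\in(\varrho^{\,2\min\{s,\nu_*-s\}/\nu_*},1)$ is a valid rate.
\end{enumerate}
\end{theorem}

The theorem requires no relation between the autoregressive matrices of different
regimes. We do not claim that $\varrho$ is the exact rate in every model, but each of
its three ingredients is exact when it acts alone. To see this, let $d=p=1$. For one
Gaussian regime, $\varrho=|A_{1,1}|$, and $y-\mu_1$ is an eigenfunction of $P$ with
eigenvalue $A_{1,1}$. For one Student regime with $A_{1,1}=0$ and $\nu_1>4$, the
function $(y-\mu_1)^2-\Omega_1\in L^2(\pi)$ has eigenvalue $1/(\nu_1-1)=\varrho$. For
Gaussian regimes with all $A_{m,1}=0$, the nonzero eigenvalues of $P$ are those of
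$O$, and $\varrho=\lambda$.

\section{Estimation}\label{sec:estim}
Let $l_t(\bth)$ be the logarithm of (\ref{eq:model}) and
$L_T(\bth)=T^{-1}\sum_{t=1}^Tl_t(\bth)$. The labels of the regimes are fixed by the
usual requirement that
\begin{equation}\label{eq:ident}
\begin{gathered}
\alpha_1>\dots>\alpha_{M_1},\qquad\alpha_{M_1+1}>\dots>\alpha_M,\\
\text{and no two of the densities $f_1^+,\dots,f_M^+$ coincide.}
\end{gathered}
\end{equation}
Our only assumption on the parameter is Assumption 1 of Virolainen (2020).

\begin{assumption}\label{as:1}
The set $\bar\Theta\subset\Theta$ is compact, its elements satisfy (\ref{eq:ident}),
and its interior contains the true value $\bth_0$.
\end{assumption}

The ML estimator $\hat\bth_T$ maximizes $L_T$ over $\bar\Theta$. Write
$\mathcal I=\E[\nabla l_t(\bth_0)\nabla l_t(\bth_0)']$ and
$\mathcal J=\E[\nabla^2l_t(\bth_0)]$. The possible singularity of $\mathcal I$ comes
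from the identity
\begin{equation}\label{eq:identity}
\frac{\partial}{\partial u}t_n(\bx;\mu,u\Sigma,\nu)\Big|_{u=1}
=\frac{\nu}{2}\Big[t_n(\bx;\mu,\Sigma,\nu)
-t_n\big(\bx;\mu,\tfrac{\nu-2}{\nu}\Sigma,\nu+2\big)\Big],
\end{equation}
which follows by differentiating (\ref{eq:tdens}).

The following definitions refer to the true parameter value. Call two Student regimes
\emph{aligned} if they have the same $\phi_m$, $A_m$, and $(\nu_m-2)\Omega_m$, and
their degrees of freedom differ by an even integer. Sort each class of aligned regimes
by increasing degrees of freedom. Its first \emph{cluster} is the longest initial
segment $m_1,\dots,m_J$ such that
\begin{equation}\label{eq:cluster}
\nu_{m_j}-\nu_{m_1}<4(j-1),\qquad j=2,\dots,J.
\end{equation}
Remove this segment and repeat until the class is exhausted. Let $K$ be the largest
size of a cluster, with $K=1$ if $M_2=0$. Then $K\ge2$ if and only if some Student
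regimes $i$ and $j$ satisfy
\begin{equation}\label{eq:pair}
\phi_i=\phi_j,\qquad A_i=A_j,\qquad(\nu_i-2)\Omega_i=(\nu_j-2)\Omega_j,
\qquad\nu_j=\nu_i+2 .
\end{equation}
For a cluster $\mathcal C$ with at least two members, let $\be_{\mathcal C}\in\R^D$ be
the direction in which
\begin{equation}\label{eq:dir}
\dot\Omega_{m_1}=-\Omega_{m_1},\qquad
\dot\alpha_{m_1}=-\dot\alpha_{m_2}=\alpha_{m_1}\nu_{m_1}/2,
\end{equation}
and all other parameters stay fixed. Finally, let $\bet$ collect all the intercepts,
autoregressive coefficients, and degrees of freedom.

\begin{theorem}\label{thm:mle}
Let $y_t$ be the stationary process (\ref{eq:model}), and let Assumption \ref{as:1}
hold. Then $\hat\bth_T\to\bth_0$ almost surely, and the following statements are true.
\begin{enumerate}[label=(\roman*)]
\item The matrix $\mathcal I$ is finite, $T^{1/2}\nabla L_T(\bth_0)\tod
N(0,\mathcal I)$, $\mathcal J=-\mathcal I$, and the supremum of $|\nabla^2l_t|$ over a
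neighbourhood of $\bth_0$ is integrable. Moreover, $\mathcal I$ is positive definite if
and only if $K=1$.
\item If $K=1$, then $T^{1/2}(\hat\bth_T-\bth_0)\tod N(0,\mathcal I^{-1})$.
\item If $K\ge2$, then
\[
T^{1/(4K-2)}(\hat\bth_T-\bth_0)\tod
\sum_{\mathcal C:\,|\mathcal C|=K}Z_{\mathcal C}^{1/(2K-1)}\,\be_{\mathcal C},
\]
where $(Z_{\mathcal C})$ is a centred normal vector with a positive definite covariance
matrix and the roots are the real ones.
\item For every $K$, $T^{1/2}(\hat\bet_T-\bet_0)$ has a nondegenerate centred normal
limit, and
\[
2T\big[L_T(\hat\bth_T)-L_T(\bth_0)\big]\tod\chi^2_D .
\]
The likelihood ratio statistic for $r$ linearly independent linear restrictions on
$\bet$ that hold at $\bth_0$ converges in distribution to $\chi^2_r$.
\end{enumerate}
\end{theorem}

Consistency is due to Virolainen (2020, 2021) and is included for completeness. Part (i)
shows that the conditions assumed in Theorem 2 of Virolainen (2020) hold exactly when no
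pair of regimes satisfies (\ref{eq:pair}). This is the case for almost every parameter
value, and for every value if $M_2\le1$.

The exception cannot be removed. Take $d=1$ and Student regimes with a common intercept,
common autoregressive coefficients, and $\Omega_m=1/(\nu_m-2)$. If the degrees of freedom
are $(3,5)$, the estimator converges at the rate $T^{-1/6}$. If they are $(3,5,9)$, the
rate is $T^{-1/10}$, although only one pair satisfies (\ref{eq:pair}). By part (iv),
likelihood ratio tests on the autoregressive coefficients keep their usual limits even
then. An example is the test of common autoregressive coefficients, a restriction used in
the empirical application of Virolainen (2020).

\section{Conclusions}\label{sec:concl}
We showed that the restrictions defining the G-StMAR model already imply geometric
ergodicity, and that the assumption giving consistency of the ML estimator already
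determines its limiting distribution. The results include the GMAR and StMAR models and
their vector versions. The limits in Theorem \ref{thm:mle} are pointwise in $\bth_0$.
Like the earlier theory, they require a compact parameter space and correctly specified
$M_1$ and $M_2$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales.
\emph{Proc. Amer. Math. Soc.} 12, 788--792.
\item Chen, X., Wu, W. B., and Yi, Y. (2009). Efficient estimation of copula-based
semiparametric Markov models. \emph{Ann. Statist.} 37, 4214--4253.
\item Deimling, K. (1985). \emph{Nonlinear Functional Analysis}. Springer.
\item Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some
weakly identifiable finite mixtures. \emph{Ann. Statist.} 44, 2726--2755.
\item Holzmann, H., Munk, A., and Gneiting, T. (2006). Identifiability of finite mixtures
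of elliptical distributions. \emph{Scand. J. Statist.} 33, 753--763.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kalliovirta, L., Meitz, M., and Saikkonen, P. (2015). A Gaussian mixture
autoregressive model for univariate time series. \emph{J. Time Ser. Anal.} 36, 247--266.
\item Kheifets, I. L. and Saikkonen, P. (2020). Stationarity and ergodicity of vector STAR
models. \emph{Econometric Reviews} 39, 407--414.
\item Longla, M. and Peligrad, M. (2012). Some aspects of modeling dependence in
copula-based Markov chains. \emph{J. Multivariate Anal.} 111, 234--240.
\item Madras, N. and Randall, D. (2002). Markov chain decomposition for convergence rate
analysis. \emph{Ann. Appl. Probab.} 12, 581--606.
\item Meitz, M., Preve, D., and Saikkonen, P. (2018). A mixture autoregressive model based
on Student's $t$-distribution. arXiv:1805.04010.
\item Ollivier, Y. (2009). Ricci curvature of Markov chains on metric spaces.
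\emph{J. Funct. Anal.} 256, 810--864.
\item Pearcy, C. (1966). An elementary proof of the power inequality for the numerical
radius. \emph{Michigan Math. J.} 13, 289--291.
\item Qin, Q. (2026). Decomposition bounds for MCMC with mixture targets: multimodality
and heavy-tailedness. arXiv:2611.20513.
\item Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures
with applications. \emph{Ann. Math. Statist.} 33, 659--680.
\item Rotnitzky, A., Cox, D. R., Bottai, M., and Robins, J. (2000). Likelihood-based
inference with singular information matrix. \emph{Bernoulli} 6, 243--284.
\item Virolainen, S. (2020). A mixture autoregressive model based on Gaussian and
Student's $t$-distributions. arXiv:2003.05221.
\item Virolainen, S. (2021). Gaussian and Student's $t$ mixture vector autoregressive
model with application to the effects of the Euro area monetary policy shock.
arXiv:2109.13648.
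\end{list}

\begin{appendices}

\section{Properties of multivariate Gaussian and Student's \textit{t}-distributions}
Let $\mathcal Q$ be the set of polynomials $Q(\bx)=1+(\bx-\mu)'S^{-1}(\bx-\mu)$ on $\R^n$
with $S$ positive definite. If $S=(\nu-2)\Sigma$ and $a=(\nu+n)/2$, then
\begin{equation}\label{eq:tdens}
t_n(\bx;\mu,\Sigma,\nu)=
\frac{\Gamma(a)}{\Gamma(1/2)^n\,\Gamma(\nu/2)\det(S)^{1/2}}\,Q(\bx)^{-a}.
\end{equation}
This is the density of $\mu+\zeta^{1/2}S^{1/2}U$, where $U$ is standard normal and
$1/\zeta\sim\chi^2_\nu$ is independent of $U$. In the first two lemmas, $h$ is complex
valued and square integrable, and a covariance conjugates its second argument.

\begin{lemma}\label{lem:gauss}
Let $U_0,U_1$ be jointly Gaussian, each standard normal on $\R^k$, with
$\E[U_1|U_0]=BU_0$. Then $|\Cov(h(U_1),h(U_0))|\le w(B)\Var(h(U_0))$.
\end{lemma}

\noindent\textbf{Proof.} The Hermite expansion of $h$ and Mehler's formula (Janson, 1997,
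Ch.~4) provide tensors $h_j\in(\mathbb C^k)^{\otimes j}$ such that
\[
\Var(h(U_0))=\sum_{j\ge1}|h_j|^2,\qquad
\Cov(h(U_1),h(U_0))=\sum_{j\ge1}h_j'B^{\otimes j}\bar h_j .
\]
It remains to check the standard inequality $w(B^{\otimes j})\le w(B)$. As $\|B\|\le1$,
the singular value decomposition shows that $B^{\otimes(j-1)}$ is the average of two
unitary matrices. For a unitary $X$, the matrix $B\otimes X$ is unitarily equivalent to a
direct sum of unimodular multiples of $B$, so its numerical radius is $w(B)$. Convexity
of $w$ finishes the proof. $\blacksquare$

\medskip
For any random pair $(X,\zeta)$, the maps $h\mapsto\E[h(X)|\zeta]$ and
$g\mapsto\E[g(\zeta)|X]$ are adjoint. Hence
\begin{equation}\label{eq:maxcor}
\Var(\E[h(X)|\zeta])\le\|\mathcal S\|\Var(h(X)),
\end{equation}
where $\mathcal Sg=\E[\E[g(\zeta)|X]\,|\,\zeta]$ is regarded as a positive self-adjoint
operator on the centred square integrable functions of $\zeta$.

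\begin{lemma}\label{lem:scale}
Let $X=\zeta^{1/2}U$, where $U$ is standard normal on $\R^k$, $1/\zeta\sim\chi^2_\nu$ is
independent of $U$, and $\nu>2$. Then
\[
\E[\Var(h(X)|\zeta)]\ge\frac{\nu-2}{\nu-2+k}\Var(h(X)).
\]
\end{lemma}

\noindent\textbf{Proof.} By (\ref{eq:maxcor}), it suffices to show that
$\|\mathcal S\|\le\gamma:=k/(\nu-2+k)$. We use the known passage from Lipschitz
contraction to a spectral bound (see, e.g., Ollivier, 2009). Given $X$, the variable
$(1+|X|^2)/\zeta$ is $\chi^2_{\nu+k}$. Thus $\mathcal S$ is the transition operator of the
random map
\[
\zeta\mapsto(1+\zeta\chi^2_k)/\chi^2_{\nu+k},
\]
with independent chi-squared variables. The slope of this map has mean $\gamma$, so
$\mathcal S$ multiplies Lipschitz constants by at most $\gamma$. Let $g$ be bounded,
Lipschitz, centred, and of norm one. Then $|\mathcal S^tg(z)|\le C\gamma^t\E|z-\zeta|$.
Since $\E\zeta<\infty$, it follows that $\langle\mathcal S^tg,g\rangle\le C\gamma^t$.
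Jensen's inequality for the spectral measure gives
$\langle\mathcal Sg,g\rangle^t\le\langle\mathcal S^tg,g\rangle$. Letting $t\to\infty$, we
get $\langle\mathcal Sg,g\rangle\le\gamma$. Such functions $g$ are dense in the unit
sphere. $\blacksquare$

\medskip
The next lemma extends the identifiability of Gaussian and Student's $t$ mixtures
(Holzmann, Munk, and Gneiting, 2006) to their parameter derivatives.

\begin{lemma}\label{lem:indep}
Suppose that the finite sum
\[
\sum_QR_Q\,e^{-Q/2}+\sum_{(Q,a)}(H_{Q,a}+h_{Q,a}\log Q)\,Q^{-a}
\]
vanishes on $\R^n$. Here $Q\in\mathcal Q$, $a>0$, $h_{Q,a}\in\R$, the $R_Q$ and $H_{Q,a}$
are real polynomials of degree at most two, and no $H_{Q,a}$ is a nonzero multiple of $Q$.
Then all $R_Q$, $H_{Q,a}$, and $h_{Q,a}$ are zero.
\end{lemma}

\noindent\textbf{Proof.} Every $Q\in\mathcal Q$ has minimum one. Distinct $Q$ are
therefore not proportional and do not differ by a constant. Restrict the identity to a
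line on which these two properties persist, each nonzero $R_Q$ stays nonzero, and each
nonzero $H_{Q,a}$ stays linearly independent of $Q$. Such a line exists, because each
requirement holds on the line through $\bx$ and $\tilde\bx$ unless $(\bx,\tilde\bx)$ is a
zero of a certain nonzero polynomial.

On the line, $Q$ is a positive quadratic with a simple root $z_Q$ in the upper half-plane.
A real polynomial of degree at most two that vanishes at $z_Q$ is a multiple of $Q$. So
the roots $z_Q$ are distinct, and $H_{Q,a}(z_Q)\ne0$ whenever $H_{Q,a}\ne0$. Continue the
identity analytically along a path that avoids the other roots and reaches $z_Q$ along a
straight segment. The exponential terms and the terms belonging to other polynomials stay
bounded. If some pair $(H_{Q,a},h_{Q,a})$ is nonzero, the term with the largest such $a$
is unbounded and dominates all the others, a contradiction.

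Only the first sum remains. Its exponents differ by nonconstant polynomials. If some $R_Q$
were nonzero, one term would dominate the others at $+\infty$ on the line, which is again
impossible. $\blacksquare$

\section{Proofs}

\subsection{Proof of Theorem 1}
\textbf{Proof of (i).} Generate $\bx_1\sim f^+$ by drawing a regime $m$ with probability
$\alpha_m$, then the scale $\zeta$ described after (\ref{eq:tdens}), and then a Gaussian
vector. For a Gaussian regime, put $\zeta=1$. Given $(m,\zeta)$, the vectors $\by_0$ and
$\by_1$ are jointly Gaussian with a common marginal distribution. After standardization
they satisfy Lemma \ref{lem:gauss} with $B=B_m$, whatever the value of $\zeta$.

Let $h\in L^2(\pi)$ be complex valued with $\pi h=0$, and write $H=h(\by_0)$. Since
$h(\by_0)$ and $h(\by_1)$ have the same conditional mean,
\[
\langle Ph,h\rangle=\E\big[\Cov(h(\by_1),H\,|\,m,\zeta)\big]+\Var\big(\E[H|m,\zeta]\big).
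\]
Lemma \ref{lem:gauss}, followed by Lemma \ref{lem:scale} within each Student regime, gives
\begin{align*}
|\langle Ph,h\rangle|&\le\Var(H)-\E\big[(1-w_m)\Var(H|m,\zeta)\big]\\
&\le\Var(H)-\sum_m\alpha_m(1-w_m)\kappa_m\Var(H|m).
\end{align*}
For the pair $(\by_0,m)$, the operator $\mathcal S$ in (\ref{eq:maxcor}) is the matrix $O$
acting on centred vectors, and its norm is $\lambda$. Hence
$\sum_m\alpha_m\Var(H|m)\ge(1-\lambda)\Var(H)$. The restriction of $P$ to centred functions
therefore has numerical radius at most $\varrho$.

Every bounded operator $B$ on a complex Hilbert space satisfies $\|B\|\le2w(B)$ and Berger's
power inequality $w(B^t)\le w(B)^t$ (see Pearcy, 1966). These two facts prove (i).

\medskip\noindent\textbf{Proof of (ii).} Given $\by_0$, the vector $\by_p$ has the density
$\prod_{t=1}^pf^+(\bx_t)/f(\by_{t-1})$. Its density with respect to $\pi$ is thus
\begin{equation}\label{eq:pstep}
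\frac{1}{f(\by_0)}\prod_{t=1}^p\frac{f^+(\bx_t)}{f(\by_t)} .
\end{equation}
Each factor of the product is at most $\max_mf_m^+(\bx_t)/f_m(\by_t)$. These ratios are
conditional densities of $y_{t-p}$ given $\by_t$. They are Gaussian or Student's $t$
densities with fixed degrees of freedom, and their covariance matrices are bounded below,
as in (\ref{eq:condcov}). The factors are therefore bounded, and
$P^p(\by,\cdot)\le Cf(\by)^{-1}\pi$. By Jensen's inequality and (i),
\[
|P^th(\by)-\pi h|^2\le P^p\big(|P^{t-p}h-\pi h|^2\big)(\by)
\le Cf(\by)^{-1}\varrho^{2(t-p)}\|h\|_2^2 .
\]
This is the stated bound. Taking $|h|\le1$ gives geometric convergence in total variation
from every $\by$.

For a stationary Markov chain, the $\rho$-mixing coefficient at lag $t$ is the norm of $P^t$
on centred functions, which is bounded in (i). The $\beta$-mixing coefficient is the
$\pi$-average of the total variation distance between $P^t(\by,\cdot)$ and $\pi$. Since
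$\min\{1,u\}\le u^{2\epsilon}$ for $0<\epsilon\le1/2$, it is at most
$C\varrho^{2\epsilon(t-p)}\int f^{1-\epsilon}$. The integral is finite for small $\epsilon$.

\medskip\noindent\textbf{Proof of (iii).} For a vector $z$, let
$\br z=\max\{1,\max_i|z_i|\}$. Then
\begin{equation}\label{eq:tails}
f(\by)\asymp\br\by^{-\nu_*-k},\qquad f^+(\bx)\asymp\br\bx^{-\nu_*-k-d}.
\end{equation}
We first improve the bound used in (ii) to
\begin{equation}\label{eq:dom}
P^p(\by,\cdot)\le C\br\by^{\nu_*}\pi .
\end{equation}
Put $\Delta=\prod_{t=1}^p\br{\by_t}/\br{\bx_t}$, a product of factors not exceeding one. We
have $\br{\bx_1}\ge\br{\by_0}$ and
$\br{\bx_{t+1}}\ge\br{\by_t}=\br{\bx_t}\cdot\br{\by_t}/\br{\bx_t}$. By induction,
$\br{\bx_t}\ge\Delta\br{\by_0}$ for $t=1,\dots,p$. As $k=dp$,
\[
\prod_{t=1}^p\frac{f^+(\bx_t)}{f(\by_t)}\le C\Delta^{\nu_*+k}\prod_{t=1}^p\br{\bx_t}^{-d}
\le C\Delta^{\nu_*}\br{\by_0}^{-k}\le C\br{\by_0}^{-k}.
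\]
Inserting this in (\ref{eq:pstep}) proves (\ref{eq:dom}).

The operator $h\mapsto P^th-\pi h$ has norm at most $2$ on $L^1(\pi)$ and $L^\infty(\pi)$,
and at most $2\varrho^t$ on $L^2(\pi)$. By the Riesz--Thorin theorem, its norm on $L^r(\pi)$
is at most $2\varrho_r^t$, where $\varrho_r=\varrho^{2\min\{1/r,1-1/r\}}$. Jensen's
inequality and (\ref{eq:dom}) now give
\begin{equation}\label{eq:Lr}
|P^th(\by)-\pi h|\le C\br\by^{\nu_*/r}\varrho_r^{t-p}\|h\|_r,\qquad t\ge p,\quad1<r<\infty .
\end{equation}

Let $0<s<\nu_*$ and choose $r_1>\nu_*/s>r_2>1$. Fix $\by$ and $|h|\le V_s$, and put
$R=\br\by$. Write $h=h_1+h_2$, where $h_1=h\,1\{\br\cdot\le R\}$. Integration using
(\ref{eq:tails}) shows that $\|h_i\|_{r_i}\le CR^{s-\nu_*/r_i}$ for $i=1,2$. Applying
(\ref{eq:Lr}) to each part yields
\[
|P^th(\by)-\pi h|\le CR^s\big(\varrho_{r_1}^{t-p}+\varrho_{r_2}^{t-p}\big),\qquad t\ge p,
\]
with $C$ independent of $\by$, $h$, and $t$. Taking $r_1$ and $r_2$ close to $\nu_*/s$ gives
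the stated rates. The finitely many $t<p$ are covered by $PV_s\le CV_s$, which follows from
the linear conditional means and (\ref{eq:condcov}).

If $s\ge\nu_*$, then $\pi V_s=\infty$. Finally, let $s=0$. By (\ref{eq:tails}),
$f(y\mid\by)\le C\br\by^{-d}$. Hence $P(\by,\mathcal B)\to0$ as $|\by|\to\infty$ for every
ball $\mathcal B$, and $P$ preserves the class of bounded functions vanishing at infinity.
Thus $\inf_{\by}P^t(\by,\mathcal B)=0$ for every $t$, whereas $\pi(\mathcal B)>0$. The
convergence is therefore not uniform in $\by$. $\blacksquare$

\subsection{Proof of Theorem 2}
We construct a function $\bpsi(\bth)$ in which the log-likelihood has a nondegenerate
quadratic expansion. A cluster contributes to $\bpsi$ through the following polynomial map.

\begin{lemma}\label{lem:map}
Let $0=b_1<\dots<b_J$ be integers with $b_j<2(j-1)$ for $j\ge2$. Let $c^0\in(0,\infty)^J$
and $N_*=2J-1$. Define $\Psi=(\Psi_0,\dots,\Psi_{N_*}):\R^{2J}\to\R^{2J}$ by
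\[
\Psi_N(c,v)=\sum_{j:\,b_j\le N}\frac{c_jv_j^{N-b_j}}{(N-b_j)!}-\sum_{j:\,b_j=N}c_j^0 .
\]
Then, with the orders understood as $(c,v)\to(c^0,0)$,
\begin{enumerate}[label=(\alph*)]
\item $|v_j|^{N_*-b_j}=o(|\Psi|)$ for $j\ge2$, and
$\Psi_{N_*}=c_1^0v_1^{N_*}/N_*!+o(|\Psi|)$;
\item $|(c-c^0,v)|^{N_*}=O(|\Psi|)$;
\item the image under $\Psi$ of every neighbourhood of $(c^0,0)$ contains a neighbourhood of
zero.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} Put $u_{j,N}=|v_j|^{N-b_j}$ for $N>b_j$. Along a sequence with
$v\to0$ and $v_i\ne0$, if $i<i'$ and $b_{i'}<N<N'$, then
\begin{equation}\label{eq:overtake}
u_{i',N}=O(u_{i,N})\quad\Longrightarrow\quad u_{i',N'}=o(u_{i,N'}).
\end{equation}
Indeed, the premise gives $|v_{i'}/v_i|^{N-b_{i'}}=O(|v_i|^{b_{i'}-b_i})$, so that
$v_{i'}/v_i\to0$.

Let $\tau=\max\{|\Psi|,u_{1,N_*},\dots,u_{J,N_*}\}$. We claim that $u_{j,N_*}=o(\tau)$ for
$j\ge2$. Otherwise, for some $j\ge2$ and $\epsilon>0$, we have
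$u_{j,N_*}\ge\epsilon\tau>0$ along a sequence tending to $(c^0,0)$. Call an integer $N$
\emph{vacant} if $b_j<N<N_*$ and $N\notin\{b_1,\dots,b_J\}$. The number of vacant integers is
\begin{equation}\label{eq:count}
(2J-2-b_j)-(J-j)>J-j .
\end{equation}
For a vacant $N$, we have $u_{j,N}/\tau\to\infty$ while $|\Psi_N|\le\tau$. The largest term of
$\Psi_N$ must then be matched by another term of the same order. After passing to a
subsequence, every vacant $N$ has fixed indices $i(N)<i'(N)$ with
\[
u_{i(N),N}\asymp u_{i'(N),N}\asymp\max_{l:\,b_l<N}u_{l,N}.
\]
If $i(N)<j$, then (\ref{eq:overtake}) gives $u_{j,N_*}=o(u_{i(N),N_*})=o(\tau)$, contrary to
our choice of the sequence. Hence $i'(N)>j$. If $N<N'$ are both vacant, then
(\ref{eq:overtake}) gives $u_{i'(N),N'}=o(u_{i(N),N'})$, so $i'(N')\ne i'(N)$. Thus $i'$ maps
the vacant integers injectively into $\{j+1,\dots,J\}$. This contradicts (\ref{eq:count}) and
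proves the claim.

It follows that $\Psi_{N_*}=c_1^0v_1^{N_*}/N_*!+o(\tau)$. Hence $\tau\le C|\Psi|+o(\tau)$,
that is, $\tau=O(|\Psi|)$. This proves (a) and shows that $|v|^{N_*}=O(|\Psi|)$. Part (b) then
follows from
\begin{equation}\label{eq:cj}
c_j-c_j^0=\Psi_{b_j}-\sum_{i<j}\frac{c_iv_i^{b_j-b_i}}{(b_j-b_i)!}.
\end{equation}

By (b), the zero $(c^0,0)$ is isolated. For (c), it suffices to show that its local Brouwer
degree is $\pm1$, since a nonzero degree implies that all small values are attained (Deimling,
1985, Ch.~1). We use two consequences of homotopy invariance. First, adding a continuous term
of order $o(|\Psi|)$ does not change the degree. Second, suppose that $G_1$ and $G_2(0,\cdot)$
have isolated zeros at the origin. Then the degree of $(z_1,z_2)\mapsto(G_1(z_1),G_2(z_1,z_2))$
is the product of their degrees, by the homotopy $(G_1(z_1),G_2(uz_1,z_2))$, $0\le u\le1$.

We argue by induction on $J$. By (a), we may replace $\Psi_{N_*}$ with $c_1^0v_1^{N_*}/N_*!$.
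Together with $\Psi_0=c_1-c_1^0$, this gives a map of $(c_1,v_1)$ alone. Its degree is one
because $N_*$ is odd. This settles the case $J=1$. For $J\ge2$, it remains to consider
$(\Psi_1,\dots,\Psi_{N_*-1})$ at $(c_1,v_1)=(c_1^0,0)$.

Divide $2,\dots,J$ into consecutive groups, starting a new group at each $j$ with $b_j=2j-3$.
Note that $b_2=1$. To the group $\{j,\dots,j'-1\}$, assign the coordinates $\Psi_N$ with
$2j-3\le N\le2j'-4$. These ranges partition $\{1,\dots,N_*-1\}$. The coordinates of a group do
not depend on the variables of later groups. When the variables of earlier groups are at their
base values, these coordinates form a map of the type in the lemma, with the integers
$b_i-b_j$. Indeed, $b_i<2i-3$ for $j<i<j'$, so $b_i-b_j<2(i-j)$. Each such map has degree $\pm1$
by induction, and the product rule proves (c). $\blacksquare$

\medskip\noindent\textbf{Consistency.} Uniformly on $\bar\Theta$, the densities $f$ and $f^+$
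lie between $C^{-1}\exp(-C|\cdot|^2)$ and $C$. Hence
$\sup_{\bar\Theta}|l_t|\le C(1+|\bx_t|^2)$, which is integrable. By the uniform ergodic theorem
(Ranga Rao, 1962), $L_T$ converges to $\E l_t$ uniformly on $\bar\Theta$, almost surely. The
Kullback--Leibler inequality gives $\E l_t(\bth)\le\E l_t(\bth_0)$, with equality only if the
two continuous conditional densities coincide. In that case the stationary distributions
coincide by Theorem \ref{thm:erg}, and so do the densities $f^+$. Lemma \ref{lem:indep} and
(\ref{eq:ident}) then give $\bth=\bth_0$. This proves strong consistency, also for the
maximizer over any closed subset of $\bar\Theta$ that contains $\bth_0$.

\medskip\noindent\textbf{Step 1: local coordinates.} A superscript $0$ marks a true value. For
a Gaussian regime, put $c_m=\alpha_m$, $\beta_m=(\phi_m,A_m,\Omega_m)$, and
$S_m=\Sigma_{m,p+1}$. For a Student regime, write
\[
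(\nu_m-2)\Omega_m=(1-v_m)\Lambda_m,\qquad
\operatorname{tr}\Lambda_m=(\nu_m^0-2)\operatorname{tr}\Omega_m^0,
\]
so that $v_m^0=0$. Let $\beta_m$ contain the free coordinates of $(\phi_m,A_m,\Lambda_m,\nu_m)$,
and let $S_m$ be $\Sigma_{m,p+1}$ computed with $\Lambda_m$ in place of $\Omega_m$. For either
type, let $Q_m\in\mathcal Q$ have centre $\mathbf 1_{p+1}\otimes\mu_m$ and matrix $S_m$. By
(\ref{eq:tdens}), a Student regime satisfies
\begin{equation}\label{eq:cm}
\alpha_mf_m^+=c_m\Gamma(a_m)(Q_m-v_m)^{-a_m},\qquad
c_m:=\frac{\alpha_m(1-v_m)^{\nu_m/2}}{\Gamma(1/2)^n\,\Gamma(\nu_m/2)\det(S_m)^{1/2}},
\end{equation}
where $a_m=(\nu_m+n)/2$.

Multiplying all the $\alpha_m$ by a common factor leaves (\ref{eq:model}) unchanged. Fix a
regime $m_*$ that is Gaussian or the first member of a cluster. We replace the normalization
$\sum_m\alpha_m=1$ by $c_{m_*}=c_{m_*}^0$. The remaining coordinates $\bxi=(c,v,\beta)\in\R^D$
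form a smooth chart near $\bth_0$. Let $F=\sum_m\alpha_mf_m^+$ and $\bar F=\sum_m\alpha_mf_m$
under the new normalization. Their true values $F_0$ and $\bar F_0$ are the stationary densities
of $\bx_t$ and $\by_t$.

We now list $D+1$ functions of $\bxi$ and pair each with a function of $\bx$.
\begin{itemize}
\item The coordinates of $\beta_m-\beta_m^0$ for all regimes, and $c_m-c_m^0$ for the Gaussian
regimes, are paired with the corresponding partial derivatives of $\alpha_mf_m^+$ at the true
value.
\item For a cluster $\mathcal C=(m_1,\dots,m_J)$, take the map $\Psi^{\mathcal C}$ of Lemma
\ref{lem:map} with the variables $(c_{m_j},v_{m_j})$ and $b_j=(\nu_{m_j}^0-\nu_{m_1}^0)/2$. This
is allowed by (\ref{eq:cluster}). For $0\le N\le2J-1$, the coordinate $\Psi_N^{\mathcal C}$ is
paired with
\[
G_N^{\mathcal C}=\Gamma(a_{m_1}^0+N)\,(Q_{m_1}^0)^{-a_{m_1}^0-N}.
\]
\end{itemize}
One listed coordinate equals $c_{m_*}-c_{m_*}^0$ and vanishes identically. Delete it and its
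partner, and call the resulting $D$-vectors $\bpsi$ and $\bg$. By Lemma \ref{lem:map},
\begin{equation}\label{eq:loj}
|\bxi-\bxi^0|^{2K-1}=O(|\bpsi|),
\end{equation}
and the image under $\bpsi$ of every neighbourhood of $\bxi^0$ contains a neighbourhood of zero.

\medskip\noindent\textbf{Step 2: the $D+1$ functions of $\bx$ are linearly independent.}
Consider a Student regime, drop its subscript, and let $\mu$ be the centre of $Q$. The derivative
of $Q$ in a direction $(\dot\phi,\dot A,\dot\Lambda)$ is
\[
\dot Q=-2\dot\mu'S^{-1}(\bx-\mu)-(\bx-\mu)'S^{-1}\dot SS^{-1}(\bx-\mu).
\]
If $\dot Q\in\operatorname{span}\{1,Q\}$, then $\dot\mu=0$ and $\dot S=uS$ for a scalar $u$. The
matrices $A$ and $\Lambda$ are recovered from $S$ by regressing the first $d$ coordinates on the
others. They are smooth functions of $S$, homogeneous of degrees zero and one. Hence $\dot A=0$,
$\dot\phi=0$, and $\dot\Lambda=u\Lambda$. Since the trace of $\Lambda$ is fixed, $u=0$. Thus
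$\dot Q\in\operatorname{span}\{1,Q\}$ only for the zero direction. In the same way, for a Gaussian
regime, $\dot Q$ is constant only for the zero direction.

The pairs $(Q_m^0,a_m^0)$ of the Student regimes are distinct by (\ref{eq:ident}). The pairs
$(Q,a)$ occurring in the functions $G_N^{\mathcal C}$ are also distinct. Indeed, different classes
of aligned regimes have different $Q$ or different $a$ modulo one. Within a class, the cluster
that follows $(m_1,\dots,m_J)$ starts at an exponent of at least $a_{m_1}^0+2J$.

A vanishing linear combination of our functions therefore has the form in Lemma \ref{lem:indep}.
Each $H_{Q,a}$ is a constant plus a derivative $\dot Q$ from at most one regime, so it is not a
nonzero multiple of $Q$. By the lemma, the logarithmic terms vanish. They arise only from the
derivatives with respect to the $\nu_m$, whose coefficients are thus zero. Next, $H_{Q,a}=0$
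forces the coefficients of the other Student derivatives to vanish, and then those of the
$G_N^{\mathcal C}$. Finally, $R_Q=0$ forces $\dot Q$ to be constant for each Gaussian regime. So
the coefficients of its $\beta_m$-derivatives vanish, and then so does that of $f_m^+$.

\medskip\noindent\textbf{Step 3: integrable bounds.} Call a family of functions of $\bx_t$,
indexed by $\bxi$, \emph{dominated} if for every $r<\infty$ the supremum of its absolute value over
some neighbourhood of $\bxi^0$ has a finite $r$th moment. Sums and products of dominated families
are dominated. We show that $F_0/F$ and $\partial^\gamma F/F_0$ are dominated for every multi-index
$\gamma$, including $\gamma=0$.

If $M_2\ge1$, let $W=1+|\bx|^2$. Near $\bxi^0$, we have $F\asymp W^{-\min_ma_m}$ uniformly. The
derivative $\partial^\gamma$ of a Student term is bounded by $C(1+\log W)^{|\gamma|}W^{-a_m}$, and
that of a Gaussian term decays exponentially. If $M_2=0$, let $W=\exp(|\bx|^2)$. Each term of $F$ is
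then within a factor $CW^\delta$ of its true value, and differentiation multiplies it by a
polynomial. In both cases, the ratios in question are at most $CW^\delta$, where $\delta>0$ can be
made arbitrarily small by shrinking the neighbourhood. Small powers of $W$ are integrable, which
proves the assertion. The same argument applies to $\bar F$.

Consequently, the likelihood ratio
\[
q_t=\exp\{l_t(\bth)-l_t(\bth_0)\}=\frac{F(\bx_t)}{F_0(\bx_t)}\,
\frac{\bar F_0(\by_{t-1})}{\bar F(\by_{t-1})},
\]
its reciprocal, and all derivatives of $q_t$ and $\log q_t$ are dominated. We may thus
differentiate the identity $\E[q_t|\by_{t-1}]=1$ under the expectation. All derivatives of $q_t$ of
positive order at $\bxi^0$ are therefore martingale differences.

\medskip\noindent\textbf{Step 4: linearization in $\bpsi$.} By Step 3 and Taylor's theorem,
\[
\frac{F(c,v,\beta)-F(c,v,\beta^0)}{F_0}
=\frac{(\beta-\beta^0)'\partial_\beta F(\bxi^0)}{F_0}+O(|\beta-\beta^0|\,|\bxi-\bxi^0|)
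\quad\text{in }L^4 .
\]
The remainder is $o(|\bpsi|)$, because $\beta-\beta^0$ is a subvector of $\bpsi$. At $\beta=\beta^0$,
insert in (\ref{eq:cm}) the binomial series
\[
\Gamma(a)(Q-v)^{-a}=\sum_{i\ge0}\frac{v^i}{i!}\,\Gamma(a+i)\,Q^{-a-i},\qquad|v|<1\le Q .
\]
A cluster then contributes $\sum_{N=0}^{2J-1}\Psi_N^{\mathcal C}G_N^{\mathcal C}$ to
$F(c,v,\beta^0)-F_0$, up to an error of at most $CF_0\sum_j|v_{m_j}|^{2J-b_j}$. By Lemma
\ref{lem:map}(a), this error is $o(|\bpsi|)F_0$. A Gaussian regime contributes exactly
$(c_m-c_m^0)f_m^+$. Hence
\[
u_t:=F(\bx_t)/F_0(\bx_t)-1=\bpsi'\bg(\bx_t)/F_0(\bx_t)+o(|\bpsi|)\quad\text{in }L^4 .
\]
The vector $\bg/F_0$ has all moments, by Step 3 and because $G_N^{\mathcal C}\le CF_0$. Define
\[
\bs_t=\frac{\bg(\bx_t)}{F_0(\bx_t)}-\E\Big[\frac{\bg(\bx_t)}{F_0(\bx_t)}\,\Big|\,\by_{t-1}\Big],
\qquad\mathcal H=\E[\bs_t\bs_t'].
\]
We have $q_t-1=(u_t-\E[u_t|\by_{t-1}])\bar F_0/\bar F$, and $\bar F_0/\bar F\to1$ in $L^4$. Therefore
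\begin{equation}\label{eq:lin}
q_t-1=\bpsi'\bs_t+o(|\bpsi|)\quad\text{in }L^2 .
\end{equation}

We next show that $\mathcal H$ is positive definite. Suppose that $z'\bs_t=0$ almost surely. Then
$z'\bg(\bx_t)/F_0(\bx_t)=h(\by_{t-1})$ for some $h\in L^2(\pi)$. Each component of $\bg$ has equal
marginals in its first $k$ and last $k$ coordinates. For the derivatives, this follows by
differentiating the same property of $f_m^+$. Each $G_N^{\mathcal C}$ is a multiple of a Student's $t$
density with the same mean as $f_{m_1}^+$ and a proportional covariance matrix, so it has the
property too. Integrating $h$ against the two marginals of $z'\bg$ gives
\[
\E[h(\by_t)h(\by_{t-1})]=\E[h(\by_{t-1})^2].
\]
Thus $h(\by_t)=h(\by_{t-1})$ almost surely. So $Ph=h$, and $h$ is constant by Theorem
\ref{thm:erg}(i). Now $z'\bg=hF_0$. But $F_0$ is a linear combination of the $D+1$ functions in which
the deleted function has the coefficient $c_{m_*}^0>0$. Step 2 gives $h=0$ and $z=0$.

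\medskip\noindent\textbf{Step 5: expansion of the log-likelihood.} Consider the linear span of the
components of $\bs_t$ and of the derivatives of $q_t$ at $\bxi^0$ of orders $1,\dots,4K-2$. Let the
vector $\bz_t$ be a basis of this finite-dimensional space of functions of $\bx_t$. It is a stationary
ergodic martingale difference sequence with all moments finite.

Expand $q_t$ in $\bxi$ to order $4K-2$. By (\ref{eq:loj}), $|\bxi-\bxi^0|^{4K-1}=o(|\bpsi|^2)$. Hence
\begin{equation}\label{eq:split}
q_t-1=\bpsi'\bs_t+\omega(\bxi)'\bz_t+r_t(\bxi),\qquad|r_t(\bxi)|\le o(|\bpsi|^2)\,W_t,
\end{equation}
where $\omega(\bxi)$ is nonrandom and $W_t\in L^4$ is a function of $\bx_t$ that does not depend on
$\bxi$. Comparison with (\ref{eq:lin}) shows that $\omega(\bxi)'\bz_t=o(|\bpsi|)$ in $L^2$. As $\bz_t$ is
a basis, $\omega(\bxi)=o(|\bpsi|)$.

For $q>0$,
\[
\big|\log q-(q-1)+\tfrac12(q-1)^2\big|\le|q-1|^3\max\{1,1/q\}.
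\]
By (\ref{eq:split}) and Step 3, at $q=q_t$ the right-hand side is at most $|\bpsi|^3$ times an
integrable function of $\bx_t$. Normalized sums of stationary ergodic square integrable martingale
differences are asymptotically normal (Billingsley, 1961). Thus $\sum_{t\le T}\bz_t=O_p(T^{1/2})$ and
\[
Z_T:=\mathcal H^{-1}T^{-1/2}\sum_{t=1}^T\bs_t\tod Z\sim N(0,\mathcal H^{-1}).
\]
Sum (\ref{eq:split}) and its square over $t$, and apply the ergodic theorem to the remaining terms. With
$|z|_{\mathcal H}^2=z'\mathcal Hz$, we obtain
\begin{equation}\label{eq:quad}
\begin{gathered}
2T[L_T(\bth)-L_T(\bth_0)]=|Z_T|_{\mathcal H}^2-|T^{1/2}\bpsi-Z_T|_{\mathcal H}^2+R_T(\bth),\\
|R_T(\bth)|\le\{o_p(1)+\epsilon(\bth)O_p(1)\}\,(1+T|\bpsi|^2),
\end{gathered}
\end{equation}
on a fixed neighbourhood of $\bth_0$. Here $\epsilon(\bth)$ is nonrandom and tends to zero as
$\bth\to\bth_0$, and the $o_p$ and $O_p$ terms do not depend on $\bth$.

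\medskip\noindent\textbf{Step 6: maximization.} Since $\bet-\bet_0$ is a subvector of $\bpsi$, a set of
$r$ restrictions as in (iv) reads $\bpsi\in\mathcal A$ near $\bth_0$, for a subspace $\mathcal A$ of
codimension $r$. The unrestricted case is $\mathcal A=\R^D$. Let $\hat\bpsi^{\mathcal A}$ be the value of
$\bpsi$ at the corresponding maximizer, and let $Z_T^{\mathcal A}$ be the $\mathcal H$-orthogonal
projection of $Z_T$ on $\mathcal A$.

The maximizer is consistent and makes the left-hand side of (\ref{eq:quad}) nonnegative. Hence
$T^{1/2}\hat\bpsi^{\mathcal A}=O_p(1)$. By Step 1, with probability tending to one, $\bpsi$ takes the value
$T^{-1/2}Z_T^{\mathcal A}$ at a point that tends to $\bth_0$ in probability. This point satisfies the
restrictions. Comparing the two values of (\ref{eq:quad}) gives
\[
|T^{1/2}\hat\bpsi^{\mathcal A}-Z_T|_{\mathcal H}^2\le|Z_T^{\mathcal A}-Z_T|_{\mathcal H}^2+o_p(1).
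\]
By the Pythagorean theorem,
\begin{equation}\label{eq:psihat}
T^{1/2}\hat\bpsi^{\mathcal A}=Z_T^{\mathcal A}+o_p(1),\qquad\text{and in particular}\qquad
T^{1/2}\bpsi(\hat\bth_T)\tod Z .
\end{equation}

\medskip\noindent\textbf{Proof of (i) and (ii).} By Step 3, the score at $\bth_0$ is a square integrable
martingale difference, so it obeys the central limit theorem. The same step gives the bound for the
Hessian. At $\bth_0$, we have $\nabla^2l_t=\nabla^2q_t-\nabla q_t\nabla q_t'$ and $\E\nabla^2q_t=0$, so
$\mathcal J=-\mathcal I$.

If $K\ge2$, then (\ref{eq:identity}) shows that $f^+$ has derivative zero in the direction (\ref{eq:dir}).
The same is then true of $f$ and $l_t$, and $\mathcal I$ is singular. If $K=1$, every $\Psi^{\mathcal C}$ has
the form $(c-c^0,cv)$, so the Jacobian $\dot\bpsi$ of $\bpsi$ with respect to $\bth$ is invertible at
$\bth_0$. By (\ref{eq:lin}), the score is $\dot\bpsi'\bs_t$. Hence
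$\mathcal I=\dot\bpsi'\mathcal H\dot\bpsi$ is positive definite, and (ii) follows from (\ref{eq:psihat}) by
the delta method.

\medskip\noindent\textbf{Proof of (iii).} Put $\delta_T=T^{-1/(4K-2)}$. By (\ref{eq:psihat}) and Lemma
\ref{lem:map}(b), the estimation error is $o_p(\delta_T)$ for $\beta$, for the Gaussian $c_m$, and for the
variables of clusters with fewer than $K$ members. For a cluster $\mathcal C$ of size $K$, Lemma
\ref{lem:map}(a) gives $\hat v_{m_j}=o_p(\delta_T)$ for $j\ge2$. Jointly over such clusters, it also gives
\[
(\hat v_{m_1}/\delta_T)^{2K-1}\tod Z_{\mathcal C}:=\frac{(2K-1)!}{c_{m_1}^0}\,Z^{\mathcal C}_{2K-1},
\]
where $Z^{\mathcal C}_{2K-1}$ is the coordinate of $Z$ that corresponds to $\Psi^{\mathcal C}_{2K-1}$. The
vector $(Z_{\mathcal C})$ is nondegenerate because $Z$ is.

By (\ref{eq:cj}), $\hat c_{m_2}-c_{m_2}^0=-c_{m_1}^0\hat v_{m_1}+o_p(\delta_T)$, and the other $\hat c_{m_j}$
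have errors of order $o_p(\delta_T)$. So the cluster contributes $\hat v_{m_1}$ times the direction
$\dot v_{m_1}=1$, $\dot c_{m_2}=-c_{m_1}^0$ to $\hat\bxi-\bxi^0$. In this direction,
$\dot\Omega_{m_1}=-\Omega_{m_1}$. Formula (\ref{eq:cm}), with $S_{m_2}^0=S_{m_1}^0$ and
$\nu_{m_2}^0=\nu_{m_1}^0+2$, gives $\dot\alpha_{m_1}=-\dot\alpha_{m_2}=\alpha_{m_1}\nu_{m_1}/2$. The sum of the
weights is unchanged to first order, so in the original coordinates the direction is $\be_{\mathcal C}$.
Continuity of the odd root and the delta method prove (iii).

\medskip\noindent\textbf{Proof of (iv).} The limit of $T^{1/2}(\hat\bet_T-\bet_0)$ is a subvector of $Z$. By
(\ref{eq:quad}) and (\ref{eq:psihat}), the two likelihood ratio statistics equal $|Z_T|_{\mathcal H}^2+o_p(1)$
and $|Z_T-Z_T^{\mathcal A}|_{\mathcal H}^2+o_p(1)$. Since $\mathcal H^{1/2}Z$ is standard normal, their limits
are $\chi^2_D$ and $\chi^2_r$. $\blacksquare$

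\end{appendices}
\end{document}
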